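\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Majority rule on birth--death trees]{Majority rule has at most twice the optimal error on birth--death trees under a 2-state symmetric model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Majority rule estimates the root state of a phylogenetic tree without looking at the tree. Mossel and Steel showed that, for a symmetric 2-state character on a Yule tree, it nevertheless has the best possible reconstruction threshold. We determine how much accuracy a better method can gain. The tree may come from any birth--death process, and the rates of speciation, extinction and substitution may be arbitrary integrable functions of time, common to all lineages. We prove that, on average over the tree, majority rule errs at most twice as often as the optimal method that knows the tree, its branch lengths and the rates. Its advantage over a random guess is also at least $1/\sqrt2$ times the optimal advantage. Both bounds hold at every tree height. An example with two bursts of speciation shows that neither constant can be improved in this class of models. The proofs use characteristic functions, a reflection principle and the Wiener--Hopf factorization.
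\end{abstract}

\maketitle

\section{Introduction}

Consider a tree that starts from one lineage at time $0$ and grows until time $t$, each lineage splitting at rate $\lambda(s)$ at time $s$. The root receives a uniformly random state in $\{+1,-1\}$, and the state of each lineage flips at rate $m(s)$. Here $\lambda$ and $m$ are deterministic, non-negative and integrable, with $\int_0^t\lambda>0$. We wish to recover the root state from the states at the leaves. Constant rates give the Yule model. Extinction is also covered, since the tree spanned by the survivors of a birth--death process, given that there are any, is a pure-birth tree with a time-dependent rate \cite{nee}.

Let $M$ be the probability that {\em majority rule}, which returns the more common leaf state and settles ties by a coin toss, is correct. Let $M^*$ be the same probability for the {\em optimal method}, which is maximum likelihood with the tree, its branch lengths and the rates all given. Both probabilities are averaged over the tree.

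For constant rates, Mossel and Steel \cite{ms} proved that $M$ stays bounded away from $1/2$ as $t\to\infty$ when $\lambda>4m$. The ratio $4$ cannot be lowered by any method \cite{gas2}, while maximum parsimony needs the ratio $6$ \cite{gas}. Any further improvement must therefore come in accuracy, and equality of thresholds does not say how large it might be. On a single tree the gap can be as large as possible: Gascuel and Steel \cite[Theorem 3]{gas2} give trees on which likelihood is almost always right and majority rule is hardly better than a guess. Yet majority rule performed unexpectedly well in their simulations on Yule trees.

In this note we show that, for all rate functions and all $t$,
\begin{equation}\label{intro}
1-M\le 2(1-M^*)\qquad\text{and}\qquad M-\tfrac12\ \ge\ \tfrac1{\sqrt2}\left(M^*-\tfrac12\right).
\end{equation}
The first inequality is the stronger one when reconstruction is easy, and the second when it is hard. Both constants are best possible, even with $m$ constant, provided that $\lambda$ may vary. We obtain (\ref{intro}) by comparing both accuracies with one explicit number. Let $\tau$ be the time of the second speciation event, or $t$ if there is no such event, and put
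\begin{equation}\label{defK}
W=\EE\left[\exp\left(4\int_0^\tau m(s)\,ds\right)\right],\qquad K=W^{-1/2}.
\end{equation}
We prove that $2M^*-1\le K$, and that $2M-1$ is at least $K/\sqrt2$ and at least $2K-1$ (Theorem~\ref{main}).

It is useful to set these bounds beside earlier ones. On a fixed tree, Evans, Kenyon, Peres and Schulman \cite{ekps} bound the optimal advantage on both sides in terms of an effective conductance. Their lower bound uses a vote with weights that depend on the tree, and for weak signals it has the order of the square of their upper bound. For uniform random recursive trees, with the root hidden, all states observed and a constant flip probability $q$, Addario-Berry, Devroye, Lugosi and Velona \cite{adlv} show that every method has error at least $q/2$, while majority rule has limiting error $O(q)$. Kardas, Shneer and Wachtel \cite{ksw} recently obtained the bound $8q$, which gives a factor of $16$ in that different model. We know of no earlier constant-factor comparison that holds uniformly over birth--death trees.

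\subsection{Preliminaries}

Write $D=2M-1$ and $D^*=2M^*-1$, and call these the {\em advantages} of the two methods.

If time is measured by $x=\int_0^s\lambda$, the tree becomes a rate-one Yule tree of height $T=\int_0^t\lambda$. The substitutions are then described by a {\em profile}, by which we mean a non-increasing function $\theta:[0,T]\to(0,1]$ with $\theta(0)=1$. Along an edge from time $x$ to time $x'$, the state is multiplied by an independent sign of mean $\theta(x')/\theta(x)$. In our model $\theta(x)=\exp(-2\int_0^s m)$, where $s$ is the first time at which $\int_0^s\lambda=x$, except that $s=t$ when $x=T$. We prove our bounds for all profiles.

For $j=1,2$, put
\[
U_j=\int_0^T je^{-jx}\theta(x)^{-2}\,dx+e^{-jT}\theta(T)^{-2}.
\]
The number $N$ of lineages at time $x$ is geometric with parameter $p=e^{-x}$, that is, $\PP[N=k]=p(1-p)^{k-1}$. In particular $\PP[N\le2]=2e^{-x}-e^{-2x}$. Since $\theta^{-2}$ is non-decreasing, we have
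\begin{equation}\label{WU}
W=2U_1-U_2,\qquad 1\le U_2\le U_1\le W.
\end{equation}

Suppose that profiles $\theta_n$ converge to $\theta$ almost everywhere, with $\theta_n(T)=\theta(T)$. For almost every tree the finitely many edge parameters then converge. By dominated convergence, so do $D$, $D^*$, $U_j$ and the distribution of the leaf states. We may therefore assume, as convenient, that $\theta$ is smooth or that it is a {\em step profile}, with finitely many jumps, all in $(0,T)$.

Let $S$ be the sum of the leaf states when the root state is $+1$, and let $S^{(k)}$ be the sum of $k$ independent copies of $S$. Put $D_k=\EE[\sgn S^{(k)}]$, with $\sgn 0=0$. Thus $D_1=D$.

When $\theta$ is smooth, we regard these quantities as functions of $s\in[0,T]$ by computing them for the subtree that descends from a lineage alive at time $T-s$. That lineage flips at rate $\mu(s)/2$, where $\mu(s)=-\theta'(T-s)/\theta(T-s)\ge0$. For bounded $F$, the backward equation reads
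\begin{equation}\label{back}
\frac{d}{ds}\EE[F(S)]=\EE[F(S^{(2)})]-\EE[F(S)]+\frac\mu2\big(\EE[F(-S)]-\EE[F(S)]\big).
\end{equation}
The definition of $U_j$ gives
\begin{equation}\label{Uode}
U_j'=(2\mu-j)U_j+j,\qquad U_j(0)=1.
\end{equation}

\section{Characteristic function calculation}

Take $\theta$ smooth, fix $u\in(0,\pi)$, and write $\EE[e^{iuS}]=a+ib$. By (\ref{back}),
\[
a'=a^2-b^2-a,\qquad b'=(2a-1-\mu)b,
\]
with $a(0)=\cos u$ and $b(0)=\sin u$. Define
\[
\varphi(s)=\exp\int_0^s(1-\mu),\qquad X(s)=\exp\int_0^s(1-a).
\]
Then $X\ge1$ and $b=\varphi\sin u/X^2$. Moreover $X''=((1-a)^2-a')X=X'+b^2X$, and so
\begin{equation}\label{Xode}
X''-X'=\frac{\varphi^2\sin^2u}{X^3}\le 2(1-\cos u)\varphi^2,
\end{equation}
with $X(0)=1$ and $X'(0)=1-\cos u$.

Eqns.~(\ref{WU}) and (\ref{Uode}) give $(\varphi^2W)'=2\varphi^2U_1$ and $(\varphi^2U_1)'=\varphi^2U_1+\varphi^2$. Hence the function $C=\varphi^2W-e^s$ satisfies
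\[
C''-C'=2\varphi^2,\qquad C(0)=0,\qquad C'(0)=1.
\]
By (\ref{Xode}), $e^{-s}(X'-(1-\cos u)C')$ is non-increasing, and it starts at $0$. Integrating once more, we find that $X\le1+(1-\cos u)C$.

For every integer $n$ we have $\sgn n=\frac1\pi\int_0^\pi\sin(nu)\cot(u/2)\,du$, and the integrand is at most $2|n|$ in absolute value. Since $\EE|S|<\infty$, it follows that
\[
D=\frac1\pi\int_0^\pi b\cot\frac u2\,du\ \ge\ \frac\varphi\pi\int_0^\pi\frac{1+\cos u}{(1+(1-\cos u)C)^2}\,du=\frac{\varphi}{\sqrt{1+2C}},
\]
where the last integral is evaluated by substituting $v=\tan(u/2)$. As $1+2C<2\varphi^2W$, we have proved the following.

\begin{proposition}\label{weak}
For every profile, $D\ge K/\sqrt2$.
\end{proposition}

\section{An upper bound on the error of majority rule}

When $K$ is close to $1$, a different estimate is needed.

\begin{proposition}\label{strong}
For every profile, $D\ge 2K-1$.
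\end{proposition}

The proof rests on two lemmas. The first is the reflection principle of \cite{ms}, in the form that we need for time-dependent rates.

\begin{lemma}\label{reflect}
Start with $k\ge1$ lineages in state $+1$. Let $P(i,j)$ be the probability of ending with $i$ leaves in state $+1$ and $j$ in state $-1$. Then $h(i,j):=P(i,j)-P(j,i)$ is non-negative for $i>j$.
\end{lemma}

\begin{proof}
Take $\theta$ smooth. By symmetry, $h$ satisfies the same forward equation as $P$. Besides a multiple of $h(i,j)$ itself, the derivative of $h(i,j)$ involves
\[
h(i-1,j),\quad h(i,j-1),\quad h(i+1,j-1),\quad h(i-1,j+1),
\]
with non-negative coefficients. Let $i>j$. The function $h$ vanishes on the diagonal, and the only listed term that can lie across the diagonal is $h(i-1,j+1)$ with $i=j+1$. That term equals $-h(i,j)$. So, for each $n$, the values $h(i,j)$ with $i>j$ and $i+j\le n$ solve a finite linear system with non-negative off-diagonal coefficients. They start non-negative and therefore remain so.
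\end{proof}

\begin{lemma}\label{sum}
Let $\varepsilon_k=1-D_k$. For every profile, $\sum_{k\ge1}\varepsilon_k\le2(U_1-1)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{one}
\varepsilon_1\le 2(U_1-1),
\end{equation}
for which we may take a step profile. Let $Z,Z_1,Z_2,\ldots$ be independent exponential variables of mean $1$, and put $\tilde S=\sum_i\sigma_iZ_i$, where the $\sigma_i$ are the leaf states given root state $+1$. The conditional mean of $\sgn\tilde S$, given the counts $(i,j)$, is antisymmetric in $(i,j)$ and at most $1$. Lemma~\ref{reflect} therefore gives
\[
\EE[\sgn\tilde S]\le\sum_{i>j}h(i,j)=D.
\]

We claim that $\tilde S$ is distributed as $VZ$ for some real random variable $V$, independent of $Z$, with $\EE[V]>0$ and $\EE[V^2]=U_1\EE[V]^2$. This holds for a tree of height $0$, with $V=1$. A step profile is built from that tree, working towards the root, by two operations.

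The first adds a jump by a factor $\gamma$. This multiplies $\tilde S$ by an independent sign of mean $\gamma$, and $U_1$ by $\gamma^{-2}$, so the claim is preserved.

The second adds a period of growth, of length $\log(1/p)$, with no substitutions. This replaces $\tilde S$ by the sum of a geometric($p$) number of independent copies. The ratio $\EE[\tilde S^2]/(2\EE[\tilde S]^2)$ and the number $U_1$ are both transformed by $y\mapsto1-p+py$, so it suffices to check that the form $VZ$ is preserved. Let $G(z)=\EE[(z-V)^{-1}]$. The characteristic function of $VZ$ is $zG(z)$ at $z=1/(iu)$. That of the geometric sum is then $zH(z)$, where
\[
\frac1{H(z)}=\frac1p\left(\frac1{G(z)}-(1-p)z\right).
\]
For $\im z>0$, the Cauchy--Schwarz inequality gives $\im(1/G(z))\ge\im z$. Thus $H$ maps the upper half-plane analytically into the lower one, and $iyH(iy)\to1$ as $y\to\infty$. By Nevanlinna's representation theorem \cite[Chapter 3]{akh}, any such function equals $\EE[(z-V')^{-1}]$ for a real random variable $V'$. (Its law is a Boolean convolution power of that of $V$, in the sense of \cite{sw}.) This proves the claim.

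Now $\PP[V>0]\ge\EE[V]^2/\EE[V^2]=1/U_1$. Hence $D\ge\EE[\sgn V]\ge2/U_1-1$, which implies (\ref{one}).

Finally, apply (\ref{one}) to an arbitrary profile preceded by a period of growth as above. This gives $\sum_kp(1-p)^{k-1}\varepsilon_k\le2p(U_1-1)$. Divide by $p$ and let $p\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{strong}]
Put $A=2(U_1-1)$ and $B=1+A$. By Lemma~\ref{reflect}, the symmetric measure $n\mapsto\min(\PP[S^{(k)}=n],\PP[S^{(k)}=-n])$ has mass $\varepsilon_k$. Convolving two such measures shows that the law of $S^{(j+k)}$ dominates a symmetric measure of mass $\varepsilon_j\varepsilon_k$. Thus $\varepsilon_{j+k}\ge\varepsilon_j\varepsilon_k$. Lemma~\ref{sum} now gives $B\ge\sum_{k\ge0}\varepsilon_1^k$ and $B\ge(1+\varepsilon_1)\sum_{k\ge0}\varepsilon_2^k$, that is,
\begin{equation}\label{two}
BD\ge1,\qquad BD_2\ge2-D.
\end{equation}

Take $\theta$ smooth. From (\ref{back}) and (\ref{Uode}) we have $D'=D_2-(1+\mu)D$ and $A'=\mu(2A+4)-A$. The second inequality in (\ref{two}) then yields
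\[
(BD)'\ge2-2BD+\mu(B+2)D.
\]
Consequently the function $\Psi=BD-U_2+A^2/16$ satisfies $\Psi(0)=0$ and
\[
\Psi'\ge(\mu-2)\Psi+\mu\left[2D-U_2+\frac A2+\frac{3A^2}{16}\right].
\]
Since $D\ge1/(1+A)$ and $U_2\le U_1=1+A/2$, the square bracket is at least
\[
\frac{1-A}{1+A}+\frac{3A^2}{16}.
\]
This is clearly non-negative for $A\le1$. It is also non-negative for $A>1$, since then $3(1+A)A^2\ge6A^2\ge24(A-1)$. Hence $\Psi\ge0$ throughout.

Write $W=(1+\delta)^2$ with $\delta\geq 0$, so that $2K-1=(1-\delta)/(1+\delta)$. As $D\ge0$, we may assume that $\delta<1$. Put $\kappa=U_2-1$. By (\ref{WU}), we have $A=W-1+\kappa$ and $0\le\kappa\le W-1\le3\delta$. Therefore
\[
A^2\le(W-1)^2+3(W-1)\kappa\le9(\delta^2+\delta\kappa)\le16\left(\delta^2+\frac{2\delta\kappa}{1+\delta}\right).
\]
Combining this with $\Psi\ge0$, we obtain
\[
BD\ge1+\kappa-\delta^2-\frac{2\delta\kappa}{1+\delta}=\frac{1-\delta}{1+\delta}\,(W+\kappa)=(2K-1)B.\qedhere
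\]
\end{proof}

\section{An upper bound on the accuracy of any method}

We turn to methods that are given the tree.

\begin{proposition}\label{upper}
For every profile, $D^*\le K$.
\end{proposition}

We will insert the jumps of a step profile one at a time. The optimal method adds up the log-likelihood ratios of the subtrees below the earliest jump, so we are led to a random walk with a geometric number of steps.

In this section all measures are finite and supported on countable subsets of $\mathbb R$. Products of measures are convolutions, and $1$ denotes the unit mass at $0$. For a measure $\eta$, we write $\check\eta(x)=\eta(-x)$ and $[\eta]=\sum_x\sgn(x)\eta(x)$. We write $\eta_+$ for the restriction of $\eta$ to $(0,\infty)$.

Let $f$ be a probability measure with
\begin{equation}\label{llr}
f(-x)=e^{-x}f(x)\quad\text{for all }x.
\end{equation}
Fix $p\in(0,1)$, and put
\[
r=1-p,\qquad \nu=p\sum_{k\ge0}r^kf^k=p(1-rf)^{-1},\qquad\omega=(\nu-\check\nu)_+.
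\]
Property (\ref{llr}) passes to each $f^k$ and to $\nu$. Hence $\omega$ is non-negative, and its mass is $[\nu]$.

\begin{lemma}\label{factor}
There is a non-negative measure $\zeta$ of mass $[\nu]$ such that $\omega\check\omega=\nu\check\nu\zeta\check\zeta$.
\end{lemma}

\begin{proof}
We use the Wiener--Hopf factorization \cite[Section XVIII.3]{fel}. It states that $1-rf=c(1-\alpha)(1-\check\beta)$ for a constant $c>0$, where
\[
1-\alpha=\exp\Big(-\sum_{k\ge1}\frac{r^k}k(f^k)_+\Big),\qquad
1-\beta=\exp\Big(-\sum_{k\ge1}\frac{r^k}k(\check f^{\,k})_+\Big),
\]
and that $\alpha$ and $\beta$ are non-negative measures on $(0,\infty)$ of mass less than $1$ (the discounted laws of the strict ladder heights). Thus
\begin{equation}\label{wh}
\nu=\frac pc(1-\alpha)^{-1}(1-\check\beta)^{-1}.
\end{equation}
Define $\zeta=\frac cp(1-\alpha)(1-\beta)\omega$. Eqn.~(\ref{wh}) gives the stated identity. It also shows that $\zeta$ and $\omega$ have the same total mass, since $\nu$ has mass $1$. It remains to prove that $\zeta\ge0$.

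By (\ref{llr}), we can write
\[
\nu(x)=e^{x/2}g(x),\qquad\alpha(x)=e^{x/2}\chi(x),\qquad\beta(x)=e^{-x/2}\chi(x),
\]
where $g,\chi\ge0$ and $g$ is even. By (\ref{wh}), $\nu(1-\alpha)$ vanishes on $(0,\infty)$ and $\nu(1-\check\beta)$ is non-negative. In other words,
\begin{equation}\label{grel}
g(x)=\sum_{y>0}\chi(y)g(x-y)\quad(x>0),\qquad
g(x)\ge\sum_{z>0}\chi(z)g(x+z)\quad(x\in\mathbb R).
\end{equation}
For $x>0$, put $w(x)=g(x)-\sum_{0<y<x}\chi(y)g(x-y)$. The two parts of (\ref{grel}) give
\begin{equation}\label{wrel}
w(x)=\sum_{y\ge x}\chi(y)g(y-x)\ \ge\sum_{y\ge x,\ z>0}\chi(y)\chi(z)g(y+z-x).
\end{equation}
The measures $(1-\alpha)\nu_+$ and $(1-\beta)(\check\nu)_+$ take the values $e^{x/2}w(x)$ and $e^{-x/2}w(x)$ at $x>0$. So $\zeta$ is supported on $(0,\infty)$, where
\[
\frac p{2c}\,\zeta(x)=w(x)\sinh\frac x2+\sum_{0<z<x}\chi(z)w(x-z)\sinh\left(z-\frac x2\right).
\]
Apply the inequality in (\ref{wrel}) to $w(x)$, and the equality to $w(x-z)$. The right-hand side is then seen to be at least
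\[
\sum_{\substack{y,z>0\\ y+z\ge x}}\chi(y)\chi(z)g(y+z-x)\left({\bf 1}_{y\ge x}\sinh\frac x2+{\bf 1}_{z<x}\sinh\left(z-\frac x2\right)\right).
\]
This sum converges absolutely, and the weights in front of the large parentheses are symmetric in $y$ and $z$. We may therefore replace the expression in those parentheses by its symmetrization,
\[
\frac12\sinh\left(\min(y,x)-\frac x2\right)+\frac12\sinh\left(\min(z,x)-\frac x2\right).
\]
This is non-negative, because $y+z\ge x$ implies $\min(y,x)+\min(z,x)\ge x$.
\end{proof}

Now consider an observation of a sign $\sigma$, with distinct laws $Q_+$ and $Q_-$ according to the value of $\sigma$. Assume that an involution of the sample space exchanges these laws, and that their likelihood ratio takes countably many values. Suppose that we see a geometric($p$) number of independent observations, each made after multiplying the root state by its own independent sign of mean $\gamma\in(0,1]$. Let $\Delta(\gamma)$ be the optimal advantage. It is positive and continuous in $\gamma$.

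\begin{lemma}\label{noise}
We have $\Delta(\gamma)^{-2}-r^2\ \ge\ \gamma^{-2}\left(\Delta(1)^{-2}-r^2\right)$.
\end{lemma}

\begin{proof}
Fix $\gamma<1$ and write $\Delta=\Delta(\gamma)$. The log-likelihood ratio $L$ of one noisy observation is bounded. Its law $f$ under root state $+1$ satisfies (\ref{llr}), and its law under root state $-1$ is $\check f$. The optimal rule takes the sign of the sum of the values of $L$, so $[\nu]=r\Delta$. Put $d=f-\check f$. The resolvent identity gives
\begin{equation}\label{res}
\omega-\check\omega=\nu-\check\nu=\frac rp\,\nu\check\nu d,
\end{equation}
and hence $\Delta=[\nu\check\nu d]/(2p)$.

Keep this rule fixed, and change the true parameter from $\gamma$ to $\gamma'$. The law of $L$ becomes $f+(\gamma'/\gamma-1)d/2$. The derivative of the rule's advantage with respect to $\log\gamma'$, at $\gamma'=\gamma$, is therefore
\[
I=\frac12\sum_{k\ge1}kpr^{k-1}[f^{k-1}d]=\frac{[\nu^2d]}{2p}.
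\]
Since $d$ is odd, $[\nu^2d]=[\check\nu^2d]$. It follows that
\[
4p(\Delta-I)=-[(\nu-\check\nu)^2d]=2[\omega\check\omega d]-[(\omega^2+\check\omega^2)d].
\]
The measure $d$ is non-negative on $(0,\infty)$, and $\sgn(x+y)\ge\sgn(x-y)$ for $y>0$. So $[\eta d]\ge0$ for every non-negative measure $\eta$, and we may drop the last term. By Lemma~\ref{factor} and (\ref{res}),
\[
4p(\Delta-I)\le2[\omega\check\omega d]=\frac{2p}r\,[\zeta\check\zeta(\omega-\check\omega)]\le\frac{4p}r(r\Delta)^3.
\]
Thus $I\ge\Delta-r^2\Delta^3$.

The optimal rule at $\gamma'$ does at least as well as the fixed one. Hence the lower right Dini derivative of $\Delta(\gamma)$ with respect to $\log\gamma$ is at least $\Delta-r^2\Delta^3$. The continuous function $\gamma^2(\Delta(\gamma)^{-2}-r^2)$ therefore has a non-positive upper right Dini derivative on $(0,1)$, and so it is non-increasing on $(0,1]$.
\end{proof}

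\begin{proof}[Proof of Proposition~\ref{upper}]
We show that $(D^*)^{-2}\ge W$ for step profiles, by induction on the number of jumps. With no jumps, both sides equal $1$.

Otherwise, let the earliest jump be by a factor $\gamma$ at time $x$, and put $p=e^{-x}$. Let $D^*_0$ and $W_0$ refer to the profile with this jump removed. Just before time $x$ there is a geometric($p$) number of lineages, all in the root state, and the earlier shape of the tree carries no information. Each lineage supplies one observation, namely its subtree together with the leaf states. Reversing all leaf states exchanges the two laws of this observation. Its likelihood ratio takes countably many values, because every edge parameter is a product of jump factors. So Lemma~\ref{noise} applies, with $\Delta(\gamma)=D^*$ and $\Delta(1)=D_0^*$.

The second speciation event precedes time $x$ with probability $r^2$, and hence $W-r^2=\gamma^{-2}(W_0-r^2)$. By the lemma and the induction hypothesis,
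\[
(D^*)^{-2}-r^2\ge\gamma^{-2}\left((D^*_0)^{-2}-r^2\right)\ge\gamma^{-2}(W_0-r^2)=W-r^2.\qedhere
\]
\end{proof}

\section{Majority versus optimal reconstruction}

One more lemma is needed, to show that the constants cannot be improved. It describes a burst of speciation, followed by a period in which only substitutions occur, and then by a second burst. The optimal method gives one vote to each lineage of the middle period. Majority rule weights these lineages by their numbers of descendants, which are unrelated to the root state.

\begin{lemma}\label{example}
Let $p,\gamma\in(0,1)$ and $x_0=\log(1/p)<T$. Let $\theta=1$ on $[0,x_0]$ and $\theta=\gamma$ on $(x_0,T]$. Then
\[
(D^*)^{-2}=W=1+p(2-p)(\gamma^{-2}-1),\qquad
\lim_{T\to\infty}D^{-2}=1+\frac{4p}{(1+p)^2}(\gamma^{-2}-1).
\]
\end{lemma}

\begin{proof}
Put $r=1-p$, and let $\sigma_1,\ldots,\sigma_N$ be the states of the lineages just after time $x_0$. The tree and the leaves reveal these states, and the optimal method takes their majority. Let $R_k$ be a random walk with steps $\pm1$ of mean $\gamma$. Conditioning on the position before the last step gives
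\[
\EE[\sgn R_{2j+2}]=\EE[\sgn R_{2j+1}]=\EE[\sgn R_{2j}]+\gamma\,\PP[R_{2j}=0].
\]
Since $\PP[N\ge2j+1]=r^{2j}$, we get
\[
D^*=\gamma\sum_{j\ge0}r^{2j}\binom{2j}{j}\left(\frac{1-\gamma^2}4\right)^j=\frac\gamma{\sqrt{1-r^2(1-\gamma^2)}}.
\]
As $W=r^2+(1-r^2)\gamma^{-2}$, this is the first assertion.

When $T\to\infty$, the variable $e^{x_0-T}S$ converges in distribution to $\sum_{i\le N}\sigma_iZ_i$, with the $Z_i$ independent exponentials of mean $1$. The characteristic function of this sum is
\[
\frac{p(1+i\gamma u)}{p-ir\gamma u+u^2}=\frac{\pi_1}{1-iuv_1}+\frac{\pi_2}{1-iuv_2}.
\]
Here $v_1>0>v_2$, and
\[
v_1+v_2=\frac{r\gamma}p,\quad v_1v_2=-\frac1p,\quad\pi_1+\pi_2=1,\quad\pi_1v_1+\pi_2v_2=\frac\gamma p.
\]
The limit law gives mass $\pi_1$ to $(0,\infty)$ and mass $\pi_2$ to $(-\infty,0)$. Hence
\[
D\to\pi_1-\pi_2=\frac{2\gamma/p-(v_1+v_2)}{v_1-v_2}=\frac{\gamma(1+p)}{\sqrt{r^2\gamma^2+4p}},
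\]
which is the second assertion.
\end{proof}

We now collect these results.

\begin{theorem}\label{main}
Let a tree grow from one lineage for time $t$ at speciation rate $\lambda(s)$, and let a symmetric 2-state character evolve on it at substitution rate $m(s)$. Assume that $\lambda$ and $m$ are non-negative and integrable, with $\int_0^t\lambda>0$. With $K$ as in {\rm(\ref{defK})},
\[
\max\left\{\frac K{\sqrt2},\ 2K-1\right\}\ \le\ 2M-1\ \le\ 2M^*-1\ \le\ K.
\]
In particular,
\[
1-M\le2(1-M^*)\qquad\text{and}\qquad M-\frac12\ge\frac1{\sqrt2}\left(M^*-\frac12\right).
\]
Over all choices of $t$ and of the function $\lambda$, the constants $2$ and $1/\sqrt2$ are best possible, even if $m\equiv1$.
\end{theorem}

\begin{proof}
The inequalities follow from Propositions~\ref{weak}, \ref{strong} and \ref{upper}. For the last assertion, fix $\xi>0$ and take $\gamma^{-2}-1=\xi/p$ in Lemma~\ref{example}. Letting $T\to\infty$ and then $p\to0$ gives
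\[
D^*\to(1+2\xi)^{-1/2},\qquad D\to(1+4\xi)^{-1/2}.
\]
For these limiting values, $(1-D)/(1-D^*)$ tends to $2$ as $\xi\to0$, and $D/D^*$ tends to $1/\sqrt2$ as $\xi\to\infty$.

It remains to approximate the profile of Lemma~\ref{example} with $m\equiv1$. Take $t=\frac12\log(1/\gamma)$. Let $\lambda$ equal $nx_0$ on $[0,1/n]$, equal $n(T-x_0)$ on $[t-1/n,t]$, and vanish in between. The resulting profiles end at $\gamma$ and converge almost everywhere to $\theta$ as $n\to\infty$. So their values of $D$ and $D^*$ converge as well.
\end{proof}

For a birth--death tree conditioned on survival, the theorem applies with $\lambda(s)$ multiplied by the probability that a lineage alive at time $s$ has a descendant at time $t$ \cite{nee}.

For constant rates and no extinction, $\tau$ is the sum of independent exponential times with rates $\lambda$ and $2\lambda$, truncated at $t$. As $t\to\infty$, the number $K$ then decreases to $0$ if $\lambda\le4m$, and otherwise to
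\[
\sqrt{\left(1-\frac{2m}\lambda\right)\left(1-\frac{4m}\lambda\right)}\ \le\ 1-\frac{3m}\lambda.
\]
No method has a larger limiting advantage than this square root. For comparison, the lower bound stated for majority rule in \cite{ms} is $1-4m/\lambda$, which exceeds ours when $m/\lambda$ is small.\footnote{We do not use that bound. In the arXiv version of \cite{ms}, the second moment recursion sums over ordered pairs of leaves but adds only one pair at each split. With both pairs counted, the argument there gives the limiting advantage $\frac12(1-4m/\lambda)$. The transition ratio $4$ is unaffected.} We have not determined the best constants in (\ref{intro}) when both rates are required to be constant.

\begin{thebibliography}{99}

\bibitem{adlv} Addario-Berry, L., Devroye, L., Lugosi, G. and Velona, V. 2022. Broadcasting on random recursive trees. Annals of Applied Probability, 32: 497--528.

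\bibitem{akh} Akhiezer, N. I. 1965. The classical moment problem and some related questions in analysis. Oliver and Boyd, Edinburgh.

\bibitem{ekps} Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. 2000. Broadcasting on trees and the Ising model. Annals of Applied Probability, 10: 410--433.

\bibitem{fel} Feller, W. 1971. An introduction to probability theory and its applications, Vol. II, 2nd edition. Wiley, New York.

\bibitem{gas} Gascuel, O. and Steel, M. 2010. Inferring ancestral sequences in taxon-rich phylogenies. Mathematical Biosciences, 227: 125--135.

\bibitem{gas2} Gascuel, O. and Steel, M. 2014. Predicting the ancestral character changes in a tree is typically easier than predicting the root state. Systematic Biology, 63: 421--435.

\bibitem{ksw} Kardas, T., Shneer, V. and Wachtel, V. 2026. Broadcasting on random trees: martingale methods and error bounds. arXiv:2606.22960.

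\bibitem{ms} Mossel, E. and Steel, M. 2014. Majority rule has transition ratio 4 on Yule trees under a 2-state symmetric model. arXiv:1404.2681.

\bibitem{nee} Nee, S., May, R. M. and Harvey, P. H. 1994. The reconstructed evolutionary process. Philosophical Transactions of the Royal Society of London B, 344: 305--311.

\bibitem{sw} Speicher, R. and Woroudi, R. 1997. Boolean convolution. Fields Institute Communications, 12: 267--279.

\end{thebibliography}

\end{document}
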